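# Optimal Selection of Nonparametric Functional Graphs Through Sequential Residualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the graph defined by functional additive conditional independence among $p$ random functions. Lee, Li, Li, and Zhao (2023) proved consistency in high dimensions under range, eigenvalue, smoothness and irrepresentable conditions, with bounded degrees. We show that none of these is needed when the kernels are bounded. The problem is governed by a ratio $K=M^2/\delta$, where $M$ bounds the norm of an approximate nodewise regression and $\delta$ is the variance explained by the weakest edge. Every distribution in the model has a finite $K$. We construct an estimator whose error probability is at most $5p^2\exp(-cn/K)$ once $n$ exceeds a threshold free of $p$, and prove that this exponent is optimal up to the constant. When $\log p\gtrsim K$, the resulting sample size $K\log p$ is minimax optimal. We also give a polynomial-time version and treat partially observed functions.

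**Keywords:** Additive conditional independence; Error exponent; Graphical model; Minimax lower bound; Online learning.

## 1. Introduction

### 1.1. Motivation and Proposal

Electroencephalography and functional imaging record one curve per brain location for each subject. A basic task is to decide which locations interact directly. Functional additive conditional independence (FACI) defines such a network without a likelihood or a model for conditional means.

The main result of Lee et al. (2023, Theorems 5 and 6) is that a penalized regression operator recovers the FACI graph with error probability $O\{p^2\exp(-cn\lambda_n^3)\}$, where $\lambda_n\to0$ is the penalty level. Their conditions restrict the dependence between neighbors and non-neighbors, which can be strong for adjacent electrodes. Their exponent is $o(n)$, and no lower bound accompanies it.

In this article we determine the optimal exponent. To examine a pair $(i,j)$, we process the subjects one at a time and subtract from a feature of $X_j$ an additive prediction learned from earlier subjects. We then correlate these residuals with a feature of $X_i$. A deterministic inequality controls the sample correlation of the residuals with every remaining node, however collinear the nodes are. This takes the place of the eigenvalue and irrepresentable conditions.

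Theorem 1 gives the resulting error bound, and Theorem 2 gives a lower bound with the same exponent up to a constant. We also improve the rate under the exact conditions of Lee et al. (2023). For degree $d$ and smallest coefficient norm $b$, their bound requires at least order $d^{42}b^{-8}\log p$ observations, and Theorem 3 reduces this to $d^4b^{-4}\log p$.

### 1.2. Related Work

Three lines of work are relevant: additive conditional independence, selection under weak design conditions, and residual-based inference.

Li, Chun, and Zhao (2014) introduced additive conditional independence, and Li and Solea (2018) extended it to random functions. Besides Lee et al. (2023), high-dimensional results include Tao, Li, and Xue (2024) for discrete nodes and Lin et al. (2026) for distribution-valued nodes. The latter assume a correlation operator bounded below and let $p$ grow polynomially. Other functional graphical models are Gaussian (Qiao, Guo, and James 2019), additive in principal component scores (Solea and Dette 2022), or based on dimension reduction (Kim and Li 2026). Li, Yan, and Zhang (2026) obtained minimax estimation rates in a functional exponential family; their graph recovery uses bounded degrees and an irrepresentable condition. We know of no earlier optimality result for FACI graph selection.

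Misra, Vuffray, and Lokhov (2020) and Kelner et al. (2020) removed condition numbers in scalar Gaussian models. Wahl (2014) selected variables in additive regression through norms of projections, and our edge strength is of this type. Klivans and Meka (2017) and Chaturvedi and Scarlett (2020) learned parametric graphs by multiplicative weights under an $\ell_1$ bound, called the width. Their sample sizes grow as the inverse fourth power of the weakest coefficient, which corresponds to $\delta^{-2}$ here. We obtain $\delta^{-1}$ by using the online learner to build a test rather than to estimate coefficients.

Testing with a residualized regressor follows Zhang and Zhang (2014). Subtracting the worst-case bias over a norm ball follows Armstrong, Kolesár, and Kwon (2020). Weights built sequentially to preserve a martingale appear in Deshpande et al. (2018). Under FACI the regression error is uncorrelated with additive functions but need not be conditionally centered, so our weights must be additive as well as predictable. We construct them by the potential method (Cesa-Bianchi and Lugosi 2006), using the hyperbolic cosine of a Hilbert norm as in Pinelis (1994).

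### 1.3. Organization

Section 2 describes the model and Section 3 the estimators. Section 4 states the theory, Section 5 treats computation, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Model

This section recalls the graph, defines the two quantities that govern its recovery, and relates them to the regression operator.

### 2.1. Functional Additive Conditional Independence

Let $\mathsf V=\{1,\dots,p\}$ with $p\ge2$, and let $X_k$ take values in a separable Hilbert space of functions $\Omega_k$. Let $\kappa_k$ be a measurable kernel on $\Omega_k$, with separable reproducing kernel Hilbert space $\mathcal H_k$ and unit ball $\mathcal U_k$. Throughout, $\kappa_k(x,x)\le1$, which is Assumption 2 of Lee et al. (2023). Put $\phi_k=\kappa_k(\cdot,X_k)$. To include intercepts, set $\mathcal H_0=\mathbb R$ and $\phi_0=1$.

For $\mathsf A\subseteq\mathsf V$, let $\mathcal H_{\mathsf A}$ consist of the tuples $h=(h_k:k\in\mathsf A\cup\{0\})$ with $h_k\in\mathcal H_k$. Write
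$$h(X)=\sum_k\langle h_k,\phi_k\rangle,\qquad \|h\|_1=\sum_k\|h_k\|,$$
so that $|h(X)|\le\|h\|_1$. Let $\|\cdot\|_P$ be the $L_2(P)$ norm, $\mathcal L_{\mathsf A}$ the closure of $\mathcal H_{\mathsf A}$ in $L_2(P)$, and $\Pi_{\mathsf A}$ the projection onto $\mathcal L_{\mathsf A}$. The subscripts $-i$ and $-(i,j)$ denote complements in $\mathsf V$.

For $\mathsf A\subseteq\mathsf V\setminus\{i\}$, additive conditional independence of $X_i$ and $X_{-i}$ given $X_{\mathsf A}$ means that
$$\Pi_{-i}f=\Pi_{\mathsf A}f\quad\text{for all }f\in\mathcal H_i.\tag{1}$$
As in Lee et al. (2023, Definition 4), the model is that $X$ is *associated with* an undirected graph $(\mathsf V,\mathsf E)$. That is, for each $i$, the set $\mathsf N_i=\{j:(i,j)\in\mathsf E\}$ satisfies (1) and is contained in every set that does.

### 2.2. Edge Strength and Width

**Definition 1.** The *strength* of $j$ for $i$ is
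$$\delta_{ij}=\sup_{f\in\mathcal U_i}\|\Pi_{-i}f-\Pi_{-(i,j)}f\|_P^2.$$

This is the largest loss of explained variance when $X_j$ is dropped from the additive regression of a unit-norm feature of $X_i$.

**Definition 2.** Node $i$ has *width $M$ at accuracy $a$* if, for every $f\in\mathcal U_i$, some $h\in\mathcal H_{\mathsf N_i}$ satisfies $\|h\|_1\le M$ and $\|\Pi_{-i}f-h\|_P\le a$.

For $M\ge1$ and $0<\delta\le1$, let $\mathcal P(M,\delta)$ be the class of laws in the model for which every node has width $M$ at accuracy $\sqrt\delta/100$ and every edge has $\max(\delta_{ij},\delta_{ji})\ge\delta$. Put $K=M^2/\delta$.

**Proposition 1.** We have $\delta_{ij}>0$ if and only if $(i,j)\in\mathsf E$. Every node has a finite width at every accuracy $a>0$. Hence every law in the model belongs to some $\mathcal P(M,\delta)$.

### 2.3. Relation to the Regression Operator

Let $\Sigma_{kl}:\mathcal H_l\to\mathcal H_k$ be the covariance operators. We record what Assumptions 1, 3, 4 and 5 of Lee et al. (2023) provide, keeping their numbering. Theorem 1 uses none of them.

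**(A1)** There are Hilbert–Schmidt operators $B_{ik}:\mathcal H_i\to\mathcal H_k$, nonzero exactly when $k\in\mathsf N_i$, such that $\sum_{l\ne i}\Sigma_{kl}B_{il}=\Sigma_{ki}$ for all $k\ne i$.

Here $B_i=(B_{ik})_{k\ne i}$ is their functional additive regression operator. Write
$$d_i=|\mathsf N_i|,\qquad b_i=\min_{k\in\mathsf N_i}\|B_{ik}\|_{\rm HS},\qquad \beta_i=\sum_k\|B_{ik}\|_{\rm HS}.$$

**(A3)** The correlation operator of $X_{\mathsf N_i}$ is bounded below by $c_0I$, with $c_0>0$.

**(A4)** There are operators $A_{il}$, $l\in\mathsf N_i$, with $\|A_{il}\|_{\rm HS}\le c_1$, such that $U_{ik}=\sum_{l\in\mathsf N_i}\Sigma_{kl}A_{il}$ equals $(1+\beta_i/\|B_{ik}\|_{\rm HS})B_{ik}$ for $k\in\mathsf N_i$.

**(A5)** $\|U_{ik}\|_{\rm HS}\le\beta_i$ for $k\notin\mathsf N_i\cup\{i\}$.

Their irrepresentable condition implies (A5), since it bounds by $\beta_i$ the product of the Hilbert–Schmidt norms of two operators whose composition is $U_{ik}$. We also consider the following variant of (A3). It holds if (A3) holds with $\mathsf N_j\cup\{j\}$ in place of $\mathsf N_j$.

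**(A3′)** $\|g-\Pi_{\mathsf N_j}g\|_P^2\ge c_0\operatorname{var}g(X_j)$ for all $j$ and $g\in\mathcal H_j$.

**Proposition 2.** Under (A1), node $i$ has width $1+2\beta_i$ at accuracy $0$. If (A3′) and (A4) also hold, then $\delta_{ij}\ge c_0\{b_i\beta_i/(c_1d_i)\}^2$ for all $j\in\mathsf N_i$.

## 3. Estimation

We first construct the main estimator, and then a convex companion.

### 3.1. The Sequential Residual Estimator

Let $X^1,\dots,X^{2n}$ be independent copies of $X$, with features $\phi_k^t$. The tuning parameters are $\epsilon\in(0,1]$ and $M_1,\dots,M_p\ge1$.

**Step 1: candidate features.** Put $\hat\Lambda_k=n^{-1}\sum_{t>n}\phi_k^t\otimes\phi_k^t$. Let $(\mu_\ell,\psi_\ell)$, $\ell=1,\dots,m$, be its orthonormal eigenpairs with $\mu_\ell>\epsilon^2$. Define the finite grid
$$\mathcal G_k=\mathcal U_k\cap\Big\{\sum_{\ell=1}^m\frac{\epsilon z_\ell}{\sqrt{m\mu_\ell}}\psi_\ell:z\in\mathbb Z^m\Big\},$$
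with $\mathcal G_k=\{0\}$ if $m=0$.

**Step 2: residuals.** Fix $i\ne j$. Write $M=M_i$, $R=2M$ and $\mathsf I=\{0\}\cup(\mathsf V\setminus\{i,j\})$. Given $g\in M\mathcal U_j$, start from $S_k^0=0$, $k\in\mathsf I$. For $t=1,\dots,n$, set
$$
\begin{aligned}
h_k^t&=\frac{R\sinh(\|S_k^{t-1}\|/R)}{\sum_{l\in\mathsf I}\cosh(\|S_l^{t-1}\|/R)}\,\frac{S_k^{t-1}}{\|S_k^{t-1}\|},\\
r_t&=g(X_j^t)-h^t(X^t),\qquad S_k^t=S_k^{t-1}+r_t\phi_k^t,
\end{aligned}\tag{2}
$$
where $0/0=0$. The function $h^t$ depends only on $g$ and $X^1,\dots,X^{t-1}$, and $\|h^t\|_1\le2M$. Let $\bar S=\max_{k\in\mathsf I}\|S_k^n\|$. For every $h\in\mathcal H_{-(i,j)}$,
$$\Big|\sum_{t=1}^nr_th(X^t)\Big|=\Big|\sum_{k\in\mathsf I}\langle h_k,S_k^n\rangle\Big|\le\|h\|_1\bar S.\tag{3}$$

**Step 3: selection.** Define
$$T_{ij}(f,g)=\frac1n\Big\{\sum_{t=1}^nr_tf(X_i^t)-M\bar S-\frac14\sum_{t=1}^nr_t^2\Big\},$$
$$\hat{\mathsf N}_i=\Big\{j\ne i:\max_{f\in\mathcal G_i,\ g\in M_i\mathcal G_j}T_{ij}(f,g)>200M_i^2\epsilon^2\Big\}.$$
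By (3), the term $M\bar S$ covers whatever the other nodes could contribute. The quadratic term covers the noise. The graph estimator is $\hat{\mathsf E}=\{(i,j):j\in\hat{\mathsf N}_i\text{ or }i\in\hat{\mathsf N}_j\}$.

### 3.2. A Convex Companion

Let $\hat\Sigma_{kl}$ be the sample covariance operators of $X^1,\dots,X^n$, with divisor $n$. For a tuple $B=(B_k)_{k\ne i}$ of Hilbert–Schmidt operators $B_k:\mathcal H_i\to\mathcal H_k$, put
$$|B|=\sum_k\|B_k\|_{\rm HS},\qquad J(B)=\frac12\sum_k\|B_k\|_{\rm HS}^2+\frac12|B|^2.$$
Up to a factor, $J$ is the penalty of Lee et al. (2023). We minimize it under a constraint of the Dantzig type (Candès and Tao 2007). Given $M,\zeta,\tau>0$, call $B$ *feasible* if
$$\max_{k\ne i}\Big\|\sum_{l\ne i}\hat\Sigma_{kl}B_l-\hat\Sigma_{ki}\Big\|_{\rm HS}\le2M\zeta.$$
Let $\omega_i$ be the infimum of $J$ over feasible $B$, and $\omega_{ij}$ the infimum over feasible $B$ with $B_j=0$, where $\inf\varnothing=\infty$. Define
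$$\check{\mathsf E}=\{(i,j):\omega_{ij}>\omega_i+\tau\text{ or }\omega_{ji}>\omega_j+\tau\}.$$

## 4. Theory

We state three lemmas, then the main theorem and its optimality. We then compare rates under the earlier conditions and treat partial observation. All bounds are nonasymptotic, so every parameter may vary with $n$. The letter $C$ denotes an absolute constant.

### 4.1. Key Lemmas

The first lemma holds for every data sequence.

**Lemma 1.** The recursion (2) satisfies
$$\sum_{t=1}^nr_tg(X_j^t)\ge2M\bar S+\frac12\sum_{t=1}^nr_t^2-4M^2\log(2p).$$

Thus, when $g$ is a component of the regression of $f$, its contribution to $T_{ij}$ pays for both subtracted terms, at a cost of order $M^2\log p/n$.

The second lemma concerns the grids. Let $\Lambda_k=E(\phi_k\otimes\phi_k)$ and
$$D(\epsilon)=\max_k\log\det(I+\epsilon^{-2}\Lambda_k).$$
Since $\operatorname{tr}\Lambda_k\le1$, we always have $D(\epsilon)\le\epsilon^{-2}$. For kernels of rank $r$, $D(\epsilon)\le r\log(1+\epsilon^{-2})$.

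**Lemma 2.** Always $|\mathcal G_k|\le\exp(4\epsilon^{-2})$. If $u=n\epsilon^2\ge\max\{16,20D(\epsilon)\}$, then with probability at least $1-9e^{-u/20}$:

(a) $|\mathcal G_k|\le e^{2u/5}$;

(b) for every $f_0\in\mathcal U_k$ there is $f\in\mathcal G_k$ with $\|f-f_0\|_P\le3\epsilon$.

The third lemma controls the noise through its projection alone.

**Lemma 3.** Fix $g\in M\mathcal U_j$, and $\eta\in\mathcal H_{\mathsf V}$ with $\|\eta\|_1\le3M$ and $\|\Pi_{-i}\eta\|_P\le a$. Let $\rho=\|g-\Pi_{-(i,j)}g\|_P$. With probability at least $1-\exp(-n\epsilon^2)$,
$$\frac1n\sum_{t=1}^n\Big\{r_t\eta(X^t)-\frac{r_t^2}4\Big\}\le4a^2-\frac{\rho^2}{16}+160M^2\epsilon^2.$$

### 4.2. Recovery of Neighborhoods and of the Graph

**Theorem 1.** Suppose each node $i$ has width $M_i$ at accuracy $M_i\epsilon$, and $n\epsilon^2\ge20D(\epsilon)$. Then, with probability at least $1-5p^2\exp(-n\epsilon^2/20)$,
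$$\{j:\delta_{ij}\ge10^4M_i^2\epsilon^2\}\subseteq\hat{\mathsf N}_i\subseteq\mathsf N_i\quad\text{for all }i\in\mathsf V.$$

The theorem allows any number of weak edges. They neither cause false selections nor hide the strong edges. Taking $M_i=M$ and $\epsilon=(10^4K)^{-1/2}$ gives exact recovery.

**Corollary 1.** With this tuning, $D=D(\epsilon)\le10^4K$. If $n\ge2\cdot10^5KD$, then
$$\sup_{P\in\mathcal P(M,\delta)}P(\hat{\mathsf E}\ne\mathsf E)\le5p^2\exp\Big(-\frac{n}{2\cdot10^5K}\Big).$$
In particular, $n\ge CK\{\log(p/\alpha)+D\}$ makes the error probability at most $\alpha\in(0,1)$.

By Proposition 1, this covers every law in the model, including those for which the regression operator does not exist. For fixed $K$, the exponent is linear in $n$, and $\log p$ may be a small constant multiple of $n$.

### 4.3. Optimality

Let $\mathcal R_N=\inf_{\tilde{\mathsf E}}\sup_{P\in\mathcal P(M,\delta)}P(\tilde{\mathsf E}\ne\mathsf E)$, where the infimum is over all estimators based on $N$ observations.

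**Theorem 2.** Let all nodes share a function space and a kernel $\kappa$.

(a) Suppose the space has dimension at least four, and
$$\kappa(x,y)=\frac{\langle x,y\rangle}{\max(1,\|x\|)\max(1,\|y\|)}.$$
If $p\ge4$, $M\ge6$ and $\delta\le1/32$, then
$$\mathcal R_N\ge\frac12\min\Big\{1,\frac p{14}e^{-256N/K}\Big\}.$$
This remains true on the subclass with degrees at most two, with (A1) and $\beta_i\le M$, and with $\min(\delta_{ij},\delta_{ji})\ge\delta$ on every edge.

(b) Let $\kappa$ be arbitrary, with $\|\kappa(\cdot,x_1)-\kappa(\cdot,x_{-1})\|=2\gamma>0$ for two points $x_1,x_{-1}$. If $M\ge1$ and $\delta\le\gamma^2$, then
$$\mathcal R_N\ge\frac12\min\Big\{1,\frac p{12}e^{-N\delta/\gamma^2}\Big\}.$$

In the setting of (a), the optimal error exponent is therefore of order $1/K=\delta/M^2$. For $\alpha\le1/28$, the smallest sample size $N^*$ with $\mathcal R_{N^*}\le\alpha$ satisfies
$$C^{-1}K\log(p/\alpha)\le N^*\le CK\{\log(p/\alpha)+D\}.\tag{4}$$
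The two sides agree in order when $\log(p/\alpha)\gtrsim D$, and hence whenever $\log p\gtrsim K$. Part (b) shows that, for fixed $M$, the exponent is also optimal for the radial basis kernel and every other nonconstant kernel.

### 4.4. Rates Under the Earlier Conditions

In this subsection $\mathsf E\ne\varnothing$, and expressions involving $b_i$ range over non-isolated nodes. Proposition 2 and $\beta_i\ge d_ib_i$ give, for $j\in\mathsf N_i$,
$$\frac{(1+2\beta_i)^2}{\delta_{ij}}\le K_0:=\frac{c_1^2}{c_0}\max_k\Big(\frac{2d_k}{b_k}+\frac1{b_k^2}\Big)^2.$$
Theorem 1 then yields the following result, which has no irrepresentable condition.

**Corollary 2.** Under (A1), (A3′) and (A4), take $M_i=1+2\beta_i$ and $\epsilon=(10^4K_0)^{-1/2}$. Then $P(\hat{\mathsf E}\ne\mathsf E)\le\alpha$ whenever $n\ge CK_0\{\log(p/\alpha)+K_0\}$.

Condition (A3′) is not among the assumptions of Lee et al. (2023). Part (b) of the next theorem covers every case that they cover.

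**Theorem 3.** Suppose (A1) holds and $M\ge1+2\max_i\beta_i$. Then
$$P(\check{\mathsf E}\ne\mathsf E)\le6p^2\exp(-n\zeta^2/72)$$
in each of the following cases.

(a) Every edge has $\max(\delta_{ij},\delta_{ji})\ge\delta$, and $\zeta=\delta/(16M^2)$, $\tau=M^2$.

(b) Conditions (A4) and (A5) hold, and $\zeta=b^2/(24c_1dM)$, $\tau=b^2/4$, where $b=\min_ib_i$ and $d=\max_id_i$. Here one may take $M=1+2c_1d$.

For comparison, the bound in Theorem 5 of Lee et al. (2023) contains the exponent $n\lambda_n^3b_i^6d_i^{-19/2}\beta_i^{-4}$ and requires $\lambda_n^{1/2}\lesssim b_i^3d_i^{-11/4}\beta_i^{-2}$. That exponent is therefore of order at most
$$nb_i^{24}d_i^{-26}\beta_i^{-16}\le nb_i^8d_i^{-42}.$$
When $d_i=d$, $b_i=b$, and $c_0,c_1$ are fixed, the bounds compare as follows.

| Result | Conditions | Order of sample size required by the bound |
|---|---|---|
| Lee et al. (2023) | (A1), (A3), (A4), (A5) | at least $d^{42}b^{-8}\log p$ |
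| Theorem 3(b) | (A1), (A4), (A5) | $d^4b^{-4}\log p$ |
| Corollary 2 | (A1), (A3′), (A4) | $K_0(\log p+K_0)$, with $K_0\asymp d^2b^{-2}+b^{-4}$ |
| Corollary 1 | none of these | $K(\log p+D)$ |

### 4.5. Partially Observed Random Functions

Suppose we only have reconstructions $\tilde X^t$, and the pairs $(X^t,\tilde X^t)$ are independent and identically distributed. An example is smoothing each subject's discrete measurements separately.

**Theorem 4.** Suppose $\max_kE\|\kappa_k(\cdot,\tilde X_k)-\kappa_k(\cdot,X_k)\|\le\epsilon^2$. Then Theorem 1 holds with the estimator and $D(\epsilon)$ computed from $\tilde X$, while the graph, strengths and widths remain those of $X$.

In the setting of Corollary 1, a reconstruction error below $10^{-4}/K$ thus leaves the exponent unchanged. The error need not vanish as $n$ grows.

## 5. Implementation

The recursion (2) needs only Gram matrices, because
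$$\langle S_k^{t-1},\phi_k^t\rangle=\sum_{s<t}r_s\langle\phi_k^s,\phi_k^t\rangle,\qquad \|S_k^t\|^2=\|S_k^{t-1}\|^2+2r_t\langle S_k^{t-1},\phi_k^t\rangle+r_t^2\|\phi_k^t\|^2.$$
One run costs $O(pn^2)$ operations. Each grid consists of the lattice points of an axis-parallel ellipsoid and can be listed coordinate by coordinate. By Lemma 2, there are at most $\exp(8\epsilon^{-2})$ candidates $(f,g)$ per pair of nodes. The total cost is therefore polynomial in $n$ and $p$ when $\log p\ge\epsilon^{-2}$.

For the convex estimator, let $Q_k$ project onto the span of the centered sample features of node $k$. Replacing $B_k$ by $Q_kB_kQ_i$ preserves feasibility and does not increase $J$. So $\omega_i$ and $\omega_{ij}$ are values of second-order cone programs of size polynomial in $n$ and $p$.

Use $\hat{\mathsf E}$ if $\log p\ge10^4K$, and $\check{\mathsf E}$ otherwise. In the first case $D\le\log p$, and Corollary 1 requires $n\gtrsim K\log p$. In the second, Theorem 3(a) requires $n\gtrsim K^2\log p$, and $K^2\log p\le10^4K^3$. This proves the following.

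**Corollary 3.** Under the conditions of Theorem 3(a), $n\ge C(K\log p+K^3)$ suffices to recover $\mathsf E$ with probability at least $1-1/p$. The procedure uses polynomially many arithmetic operations and cone programs of polynomial size.

## 6. Discussion

We have shown that FACI graph recovery needs no range, eigenvalue, smoothness or irrepresentable condition, and that its optimal error exponent over bounded kernels is of order $\delta/M^2$.

Several questions remain. We do not claim that the term $KD$ in (4) is necessary, so the minimax sample size is undetermined when $\log(p/\alpha)$ is much smaller than $D$. The factor $M^2$ is proved necessary for one kernel, and particular kernels might permit less. The tuning uses bounds on $M$ and $\delta$, just as the admissible $\lambda_n$ of Lee et al. (2023) depends on unknown operator norms. Finally, our constants and the degree of the polynomial running time are large, and we have not studied numerical performance.

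## Appendix: Proofs

### A.1. Proof of Proposition 1

We have $\delta_{ij}=0$ exactly when $\mathsf V\setminus\{i,j\}$ satisfies (1). If it does, minimality gives $j\notin\mathsf N_i$. Conversely, if $j\notin\mathsf N_i$, then $\Pi_{-i}f\in\mathcal L_{\mathsf N_i}\subseteq\mathcal L_{-(i,j)}$ for all $f\in\mathcal H_i$, so $\delta_{ij}=0$.

The embedding $\mathcal H_i\to L_2(P)$ has squared Hilbert–Schmidt norm $E\|\phi_i\|^2\le1$, so it is compact. Hence $\Pi_{-i}\mathcal U_i\subseteq\mathcal L_{\mathsf N_i}$ has a finite $a/2$-net. Approximate each net point within $a/2$ by an element of $\mathcal H_{\mathsf N_i}$, and take the largest of the finitely many norms. Compactness also shows that the supremum defining $\delta_{ij}$ is attained. ∎

### A.2. Proof of Proposition 2

For $f\in\mathcal U_i$, put $h_k=B_{ik}f$ and $h_0=Ef(X_i)-\sum_{k\in\mathsf N_i}Eh_k(X_k)$. By (A1), $f-h$ is orthogonal to $\mathcal L_{-i}$, so $h=\Pi_{-i}f$. Since $|h_0|\le1+\beta_i$, we have $\|h\|_1\le1+2\beta_i$.

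Let $\iota_k:\mathcal H_k\to L_2(P)$ be the centered embedding, so that $\Sigma_{kl}=\iota_k^*\iota_l$ and $\|\iota_k\|_{\rm HS}\le1$. The trace norm of $\iota_lA_{il}$ is at most $c_1$. For $j\in\mathsf N_i$, (A4) therefore gives
$$\beta_ib_i\le\langle U_{ij},B_{ij}\rangle_{\rm HS}=\sum_{l\in\mathsf N_i}\langle\iota_lA_{il},\iota_jB_{ij}\rangle_{\rm HS}\le c_1d_i\|\iota_jB_{ij}\|_{\rm op}.$$
With $g=B_{ij}f$, we have $\Pi_{-i}f-g\in\mathcal L_{-(i,j)}\subseteq\mathcal L_{-j}$. By (1) and (A3′),
$$\|\Pi_{-i}f-\Pi_{-(i,j)}f\|_P^2=\|g-\Pi_{-(i,j)}g\|_P^2\ge\|g-\Pi_{-j}g\|_P^2\ge c_0\|\iota_jB_{ij}f\|_P^2.$$
Take the supremum over $f\in\mathcal U_i$. ∎

### A.3. Proof of Lemma 1

The map $x\mapsto\cosh\|x\|$ is a power series in $\|x\|^2$ and hence smooth. Its Hessian has radial eigenvalue $\cosh\|x\|$ and tangential eigenvalue $\sinh\|x\|/\|x\|\le\cosh\|x\|$. Put
$$\Phi(S)=R^2\log\sum_{k\in\mathsf I}\cosh(\|S_k\|/R).$$
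Then $\nabla\Phi(S^{t-1})=h^t$. The second derivative of $\Phi$ in a direction $(v_k)$ is at most
$$\frac{\sum_k\cosh(\|S_k\|/R)\|v_k\|^2}{\sum_k\cosh(\|S_k\|/R)}\le\max_k\|v_k\|^2.$$
Taylor's formula with $v_k=r_t\phi_k^t$ gives
$$\Phi(S^t)-\Phi(S^{t-1})\le r_th^t(X^t)+r_t^2/2=r_tg(X_j^t)-r_t^2/2.$$
Sum over $t$, and use $\Phi(0)\le R^2\log p$, $\Phi(S^n)\ge R\bar S-R^2\log2$ and $R=2M$. ∎

### A.4. Proof of Lemma 2

We drop the index $k$.

*Cardinality.* The grid corresponds to the integer points of an ellipsoid with semi-axes $\sqrt{m\mu_\ell}/\epsilon\ge\sqrt m$. The unit cubes centered at these points lie in the ellipsoid dilated by $3/2$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Also $\frac32\sqrt{2\pi e}<8$, and $8\sqrt x\le(1+x)^4$ for $x\ge1$. Therefore
$$|\mathcal G|\le\prod_{\ell\le m}\frac{8\sqrt{\mu_\ell}}{\epsilon}\le\det(I+\epsilon^{-2}\hat\Lambda)^4\le\exp(4\epsilon^{-2}).$$

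Let $\sigma_q$ be the $q$th elementary symmetric function of the eigenvalues of $\Lambda$. By the Cauchy–Binet formula in an eigenbasis of $\Lambda$, the Gram determinant of $q$ independent copies of $\phi$ has mean $q!\,\sigma_q$. Expanding in principal minors of the Gram matrix gives
$$E\det(I+\epsilon^{-2}\hat\Lambda)=\sum_{q=0}^n\binom nq\frac{q!\,\sigma_q}{(n\epsilon^2)^q}\le\det(I+\epsilon^{-2}\Lambda)\le e^{u/20}.$$
By Markov's inequality, the determinant exceeds $e^{u/10}$ with probability at most $e^{-u/20}$. Outside this event, (a) holds.

*Approximation.* We claim that, with probability at least $1-8e^{-u/20}$,
$$\Lambda\preceq2\hat\Lambda+\epsilon^2I.\tag{5}$$
This is trivial if $\|\Lambda\|\le\epsilon^2$. Otherwise we use Theorem 7.7.1 of Tropp (2015). It states that if $Y$ is a sum of independent centered symmetric matrices, each with largest eigenvalue at most $1$, and $EY^2\preceq V$, then
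$$P\{\lambda_{\max}(Y)\ge x\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+x/3}\Big)\quad\text{for }x\ge\|V\|^{1/2}+\tfrac13.$$

Put $w_t=(\Lambda+\epsilon^2I)^{-1/2}\phi^t$, $F=\Lambda(\Lambda+\epsilon^2I)^{-1}$ and $Y=\sum_{t>n}(F-w_t\otimes w_t)$. Since $\|w_t\|^2\le\epsilon^{-2}$, we may take $V=n\epsilon^{-2}F$. Here $1/2\le\|F\|\le1$ and $\operatorname{tr}F\le D(\epsilon)$. The value $x=n/2$ is admissible because $u\ge16$. Apply the matrix bound to the compressions onto the leading eigenvectors of $\Lambda$, and let their number increase. This gives
$$P\{\lambda_{\max}(Y)>n/2\}\le8D(\epsilon)e^{-u/10}\le8e^{-u/20}.$$
The complementary event is (5).

Given $f_0\in\mathcal U$, round its first $m$ coordinates toward zero to the lattice and discard the rest. The result $f$ lies in $\mathcal G$. The difference $v=f_0-f$ satisfies $\|v\|\le1$ and $\langle v,\hat\Lambda v\rangle\le2\epsilon^2$, since the rounded and the discarded coordinates each contribute at most $\epsilon^2$. By (5), $\|v\|_P^2\le5\epsilon^2$, which implies (b). ∎

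### A.5. Proof of Lemma 3

We use the exponential supermartingale argument of Freedman (1975). Let $E_{t-1}$ denote expectation given $X^1,\dots,X^{t-1}$. Put
$$W_t=r_t\{\eta(X^t)-r_t/4\},\qquad \rho_t=\|g-h^t\|_P,$$
where $h^t$ is held fixed in the norm. Since $h^t\in\mathcal L_{-(i,j)}$, we have $\rho_t\ge\rho$. The two factors of $W_t$ are bounded by $3M$ and $4M$. Because $g-h^t\in\mathcal L_{-i}$,
$$E_{t-1}W_t=\langle g-h^t,\Pi_{-i}\eta\rangle_P-\rho_t^2/4\le a\rho_t-\rho_t^2/4,\qquad E_{t-1}W_t^2\le16M^2\rho_t^2.$$
With $\lambda=1/(128M^2)$, it follows that
$$m_t:=E_{t-1}W_t+\lambda E_{t-1}W_t^2\le a\rho_t-\rho_t^2/8\le4a^2-\rho^2/16.\tag{6}$$

As $|\lambda W_t|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\{\lambda\sum_{s\le t}(W_s-m_s)\}$ is a supermartingale. By Markov's inequality,
$$\sum_{t=1}^n(W_t-m_t)\le128M^2n\epsilon^2$$
with probability at least $1-\exp(-n\epsilon^2)$. This proves the lemma with $128$ in place of $160$. The slack is used in Section A.9. ∎

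### A.6. Proof of Theorem 1

Let $u=n\epsilon^2$. We may assume $u>20\log(5p^2)$, since the claim is otherwise empty. Then $u\ge16$ and $4\log(2p)\le u$. Condition on a second half of the sample for which Lemma 2(a) and (b) hold at all nodes. This excludes probability at most $9pe^{-u/20}$. Fix $i\ne j$ and write $M=M_i$.

*Non-neighbors.* Suppose $j\notin\mathsf N_i$, and fix $f\in\mathcal G_i$ and $g\in M\mathcal G_j$. Take $h$ from Definition 2, so that $h\in\mathcal H_{-(i,j)}$. The function $\eta=f-h$ satisfies $\|\eta\|_1\le2M$ and $\|\Pi_{-i}\eta\|_P\le M\epsilon$. By (3) and Lemma 3, except with probability $e^{-u}$,
$$T_{ij}(f,g)\le\frac1n\sum_t\{r_t\eta(X^t)-r_t^2/4\}\le164M^2\epsilon^2.$$
There are at most $e^{4u/5}$ pairs $(f,g)$. So $j$ is selected with probability at most $e^{-u/5}$.

*Strong neighbors.* Suppose $\delta_{ij}\ge10^4M^2\epsilon^2$, and let $f_0\in\mathcal U_i$ attain $\delta_{ij}$. Write its approximant from Definition 2 as $h_j+h'$, where $h_j\in M\mathcal U_j$, $h'\in\mathcal H_{-(i,j)}$ and $\|h'\|_1\le M$. Choose $f\in\mathcal G_i$ and $g\in M\mathcal G_j$ with $\|f-f_0\|_P\le3\epsilon$ and $\|g-h_j\|_P\le3M\epsilon$. Then
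$$\|\Pi_{-i}f_0-g-h'\|_P\le4M\epsilon.$$
The distance from $\Pi_{-i}f_0$ to $\mathcal L_{-(i,j)}$ is $\sqrt{\delta_{ij}}\ge100M\epsilon$. Hence $\rho=\|g-\Pi_{-(i,j)}g\|_P\ge96M\epsilon$.

The function $\eta=g+h'-f$ satisfies $\|\eta\|_1\le3M$ and $\|\Pi_{-i}\eta\|_P\le7M\epsilon$. Substitute $f=g+h'-\eta$ into $T_{ij}$, and apply Lemma 1 to $g$ and (3) to $h'$. The terms in $\bar S$ cancel, leaving
$$T_{ij}(f,g)\ge-\frac1n\sum_t\{r_t\eta(X^t)-r_t^2/4\}-\frac{4M^2\log(2p)}n.$$
By Lemma 3, except with probability $e^{-u}$, the right side is at least
$$(576-196-160-1)M^2\epsilon^2=219M^2\epsilon^2.$$
So $j$ is selected.

The total failure probability is at most $9pe^{-u/20}+p(p-1)e^{-u/5}\le5p^2e^{-u/20}$. ∎

### A.7. Proof of Theorem 2

Both constructions use $q$ independent blocks of nodes, and any leftover nodes are constant. Each block has two possible laws with different graphs. Choose between them by independent fair coins. The posterior factorizes over blocks, so if the Bayes error in one block is at least $x$, then
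$$\mathcal R_N\ge1-(1-x)^q\ge\tfrac12\min(1,qx).\tag{7}$$

**(a)** A block has four nodes, divided into the sides $\{1,2\}$ and $\{3,4\}$. Write $k'$ for the other node on the side of $k$. Let $\sigma$ be one of the two perfect matchings between the sides, with $\sigma(k)$ the partner of $k$. Put
$$s=\frac1{2M},\qquad\theta=32\delta\le1,\qquad\nu=16s^2\theta=\frac{128}K\le\frac19.$$
Take the following mutually independent objects:

- uniform signs $\xi_k,\xi_k',\xi_k''$, for $k=1,\dots,4$;
- a Bernoulli variable $Z$ with mean $\nu$;
- pairs $(z_1,z_2)$ and $(z_3,z_4)$ of uniform signs, each pair with correlation $1/2$.

The function $X_k$ has four coordinates along fixed orthonormal functions. They are $y_k=(\xi_k+\xi_k')/4$, then $z_k/2$, and then, for the two nodes $l$ on the opposite side in increasing order,
$$v_{kl}=s\xi_l+\tfrac14Z\xi_l''\,1\{k\ne\sigma(l)\}.$$
Every coordinate is centered and at most $1/2$ in absolute value. So $\|X_k\|\le1$, and the members of $\mathcal H_k$ act as linear functions with their usual norm.

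The sixteen coordinates split into uncorrelated groups, each with a nonsingular covariance matrix. The groups are the two pairs of $z$-coordinates and the four triples
$$(y,v,v^*)=(y_l,\ v_{\sigma(l)l},\ v_{\sigma(l)'l}).$$
Members of a group belong to different nodes, and $\operatorname{var}(v^*-v)=s^2\theta$. The linear regressions of $y$, $v$ and $v^*$ on the other two members of the triple are, respectively,
$$\frac M2v,\qquad\frac{4s\theta y+v^*}{1+2\theta},\qquad v.$$
The regression coefficient within a $z$-pair is $1/2$. By nonsingularity these representations are unique. Hence the law is in the model, with $\mathsf N_k=\{k',\sigma(k)\}$.

At each node, the absolute regression coefficients sum to at most $M/2+3\le M$. So (A1) holds with $\beta_k\le M$, and the node has width $M$ at accuracy $0$. The features $y_k$ and $z_k/2$ give
$$\delta_{k\sigma(k)}\ge\frac{\theta}{16(1+\theta)}\ge\delta,\qquad\delta_{kk'}\ge\frac1{16}\ge\delta.$$
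Thus all the laws lie in the stated subclass.

When $Z=0$, the observation does not depend on $\sigma$. This occurs for all $N$ subjects with probability $(1-\nu)^N\ge e^{-2\nu N}$. Apply (7) with $x=e^{-256N/K}/2$ and $q=\lfloor p/4\rfloor\ge p/7$.

**(b)** A block is $(X_1,X_2)=(x_{\xi_1},x_{\xi_2})$, where the uniform signs $\xi_1,\xi_2$ have correlation $0$ or $\varrho=\sqrt\delta/\gamma$. Under the first law there is no edge, and the width is $1$.

For $f\in\mathcal U_1$, write $f(X_1)=m+w\xi_1$. Then $|m|\le1$, and the largest possible $|w|$ is $\gamma$. Under the second law,
$$\Pi_{-1}f=m+w\varrho\xi_2=(1-\varrho)m+\varrho f(X_2).$$
So the width is $1$ at accuracy $0$, and $\delta_{12}=\delta_{21}=\gamma^2\varrho^2=\delta$.

The Kullback–Leibler divergence of the second law from the first is at most their chi-squared divergence $\varrho^2$. The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov 2009, Lemma 2.6) shows that the Bayes error is at least $x=e^{-N\varrho^2}/4$. Apply (7) with $q=\lfloor p/2\rfloor\ge p/3$. ∎

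### A.8. Proof of Theorem 3

The average of $n$ independent copies of a Hilbert space element of norm at most $1$ deviates from its mean by more than $x$ with probability at most $2\exp(-nx^2/8)$ (Pinelis 1994, Theorem 3.5). Apply this to $\phi_k\otimes\phi_l$, $\phi_k$ and $\phi_l$ with $x=\zeta/3$. Except with probability $6p^2\exp(-n\zeta^2/72)$, we obtain
$$\max_{k,l}\|\hat\Sigma_{kl}-\Sigma_{kl}\|_{\rm HS}\le\zeta.$$
We work on this event.

The true operator $B_i$ is feasible, since $(1+\beta_i)\zeta\le2M\zeta$. It has $J(B_i)\le\beta_i^2\le M^2/4$. If $B$ is feasible and $J(B)\le2M^2$, then $|B|\le2M$, and $\Delta=B-B_i$ satisfies
$$\max_{k\ne i}\Big\|\sum_{l\ne i}\Sigma_{kl}\Delta_l\Big\|_{\rm HS}\le2M\zeta+(2M+1)\zeta\le5M\zeta.\tag{8}$$

**(a)** If $j\notin\mathsf N_i$, then $\omega_{ij}-\omega_i\le J(B_i)<\tau$. Now suppose $\delta_{ij}\ge\delta$. A feasible $B$ with $B_j=0$ and $J(B)\le2M^2$ would give
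$$\delta_{ij}\le\sup_{f\in\mathcal U_i}\operatorname{var}\Big\{\sum_k(\Delta_kf)(X_k)\Big\}\le\sum_{k,l}\langle\Delta_k,\Sigma_{kl}\Delta_l\rangle_{\rm HS}\le3M\cdot5M\zeta<\delta.$$
This is a contradiction. Hence $\omega_{ij}-\omega_i\ge7M^2/4>\tau$.

**(b)** Conditions (A4) and (A5) say that $(U_{ik})_{k\ne i}$ is a subgradient of $J$ at $B_i$. This is a source condition in the sense of Burger and Osher (2004), whose argument we adapt. Since $J$ is $1$-strongly convex,
$$J(B)\ge J(B_i)+\sum_k\langle U_{ik},\Delta_k\rangle_{\rm HS}+\frac12\sum_k\|\Delta_k\|_{\rm HS}^2.$$
For feasible $B$ with $J(B)\le2M^2$, (8) gives
$$\sum_k\langle U_{ik},\Delta_k\rangle_{\rm HS}=\sum_{l\in\mathsf N_i}\Big\langle A_{il},\sum_k\Sigma_{lk}\Delta_k\Big\rangle_{\rm HS}\ge-5c_1dM\zeta=-\frac{5b^2}{24}.$$

If $j\notin\mathsf N_i$, then $\omega_{ij}\le J(B_i)\le\omega_i+5b^2/24<\omega_i+\tau$. If $j\in\mathsf N_i$, then $B_j=0$ forces $\|\Delta_j\|_{\rm HS}\ge b$. Since $b\le M/2$,
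$$\omega_{ij}\ge\min\{2M^2,\ J(B_i)+7b^2/24\}=J(B_i)+7b^2/24>\omega_i+\tau.$$

Finally, $\beta_i\le\|U_{ik}\|_{\rm HS}\le c_1d_i$ for $k\in\mathsf N_i$, so $M=1+2c_1d$ is admissible. ∎

### A.9. Proof of Theorem 4

Lemma 1 and (3) are deterministic. It suffices to verify Lemmas 2 and 3 with data $\tilde X^t$, while norms and projections refer to $X$. The hypothesis gives
$$E|h(\tilde X)-h(X)|\le\epsilon^2\|h\|_1\quad\text{for all }h\in\mathcal H_{\mathsf V}.$$

In Lemma 2, the cardinality bounds are unchanged. The rounding error $v$ satisfies $\|v\|\le1$ and $Ev(\tilde X_k)^2\le5\epsilon^2$. Thus $Ev(X_k)^2\le7\epsilon^2$, and (b) still holds.

In Lemma 3, condition on the past and regard $W_t$ as a function of the new observation. It is a product of two additive functions whose $\|\cdot\|_1$ norms are at most $3M$ and $4M$. Therefore
$$E_{t-1}|W_t(\tilde X^t)-W_t(X^t)|\le24M^2\epsilon^2.$$
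Since $|W_t|\le12M^2$, the bound (6) on $m_t$ increases by at most $24M^2\epsilon^2(1+24/128)<32M^2\epsilon^2$. Lemma 3 thus holds with its stated constant $160$, and the proof of Theorem 1 applies unchanged. ∎
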